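\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\algo}{\texttt{Exact}}

\title{A Short Proof of the Peak Formula for\\ Deterministic MDPs with Sparse Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic Markov Decision Process (MDP) asks for the most rewarding infinite walk in a graph. Bertram, Yang and Wei expressed its optimal value function as a pointwise maximum of baseline, combined and delta peaks, and based their algorithm \algo{} on this formula. This paper proves the formula in about a page. The central observation is that an agent who can undo a move never loses value over two optimal steps. The proof covers grid worlds and every other connected, undirected bipartite environment. Two examples show that the formula as originally stated can fail outside this class. After one definition is changed, the same proof covers every fully connected deterministic MDP with non-negative state rewards. We also prove that \algo{}, with its stopping test corrected, solves the bipartite case in time $O(|R|^2|A|+|R||S|)$ when distances cost constant time, for $|R|$ reward sources, $|A|$ actions and $|S|$ states.
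\end{abstract}

\section{Introduction}

In a Markov Decision Process, an agent moves between states and collects discounted rewards. The optimal value function records how much can be collected from each starting state. It is usually found by repeated sweeps of the state space, even when only a few states carry any reward.

For deterministic problems, Bertram, Yang and Wei \cite{byw} replace these sweeps by a formula. Reward sources give rise to \emph{peaks}, which decay geometrically with distance, and the optimal value function is the maximum of the peaks. This is their main result, Theorem 12 in Appendix 4 of \cite{byw}. Their argument develops monotonicity, contraction and uniqueness for the Bellman operator, and then passes through nine theorems that classify how rewards are collected and compare several families of value functions.

This paper derives the formula from two lemmas of a few lines each. The first says that an optimal walk takes a shortest route to its next reward. The second says that, if moves are reversible and ties are broken consistently, an optimal walk ends by alternating between two states. That final pair gives a baseline or combined peak, and each reward on the way to it gives a delta peak. The same two lemmas justify the greedy choices of \algo{}, which the proof in \cite{byw} does not examine.

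The scope of the result needs care. The formula is announced in \cite{byw} for deterministic MDPs in general, with grid worlds taken as representative. In that generality it is false (Section~\ref{sec:examples}). We prove it with the original peaks on a class that contains all grid worlds, and with one kind of peak amended on the whole announced class.

\section{Background}

\subsection{Markov Decision Processes}

The state set $S$ is finite. Each state has between $1$ and $|A|$ actions, and each action has a single outcome. We write $s\to t$, and call $t$ a \emph{successor} of $s$, if some action leads from $s$ to $t$. The process never terminates, which is what \cite{byw} means by a continuous MDP. The discount factor satisfies $0<\gamma<1$ and the reward is a function $r:S\to[0,\infty)$. The set of \emph{sources} $R=\{s:r(s)>0\}$ is assumed nonempty. As in \cite{byw}, every MDP considered is \emph{fully connected}: each state can reach every other.

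\subsection{Optimal Values}

The \emph{return} of an infinite walk $s_0\to s_1\to\cdots$ is $\sum_{k\ge0}\gamma^k r(s_k)$. The optimal value $V(s)$, written $V^*(s)$ in \cite{byw}, is the supremum of the returns of walks from $s$. It is finite, and it is positive because a source can be reached. Splitting off the first move gives the Bellman equation \cite{bellman},
\begin{equation}\label{eq:bellman}
V(s)=r(s)+\gamma\max_{s\to t}V(t).
\end{equation}
No other fact about MDPs is used below.

\section{Related Work}

The peaks, the formula and the algorithm are due to Bertram, Yang and Wei \cite{byw}. Bertram and Wei later removed the table of values from the algorithm \cite{memoryless}, and used the formula to explain optimal policies as climbs toward a dominant peak \cite{explainable}. Both papers rely on the argument in \cite{byw}, and we know of no other proof of the formula. That argument asserts, in its Theorem 8, that an optimal walk eventually follows a shortest cycle. Our Lemma~\ref{lem:two} supplies this step for grid worlds.

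Describing an optimal walk as a path followed by a cycle is classical. It appears in Shostak's work on linear inequalities \cite{shostak} (see \cite{karczmarz} for the connection) and in Papadimitriou and Tsitsiklis \cite{pt}. The general case of our Theorem~\ref{thm:general} is this description in the language of peaks. Madani, Thorup and Zwick \cite{mtz} solve arbitrary discounted deterministic MDPs in time $O(|S|^2|A|)$.

The argument for Lemma~\ref{lem:two} is the familiar one showing that nearest-neighbor graphs have only cycles of length two; see \cite{epy}. Reversing a move is also exploited for parity games on undirected graphs in \cite{bs}. Our analysis of \algo{} follows the usual proof of Dijkstra's algorithm \cite{dijkstra}, with a priority suggested by the sorting rule for delta peaks in \cite{byw}.

\section{Methodology}

\subsection{MDP Transition Graphs}

The relation $\to$ makes $S$ a directed graph. Let $\delta(s,p)$ be the length of a shortest walk from $s$ to $p$, so that $\delta(p,p)=0$. A \emph{minimum cycle} of $p$ is a shortest walk of positive length from $p$ to itself. One exists, since any successor of $p$ can reach $p$. Its length is denoted $\phi(p)$.

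\begin{definition}
An MDP is \emph{reversible} if $s\to t$ implies $t\to s$. It is \emph{grid-like} if it is reversible and its graph is bipartite.
\end{definition}

The checkerboard coloring shows that the grid worlds of \cite{byw} are grid-like, as are connected grids of any dimension with walls or obstacles. In a grid-like MDP we have $\phi\equiv2$, and the distances from any state to two adjacent states differ by exactly one.

\subsection{Exact Solutions for Single Reward Sources}

For any state $p$, put
\[
B_p(s)=\gamma^{\delta(s,p)}\,\frac{r(p)}{1-\gamma^{\phi(p)}}.
\]
This function is zero unless $p$ is a source.

\begin{theorem}[\cite{byw}, Theorem 2]\label{thm:single}
In any fully connected deterministic MDP whose only source is $g$, we have $V=B_g$.
\end{theorem}

See Appendix 1 for the proof.

\subsection{Exact Solutions for Multiple Reward Sources}

We identify each peak with the function that it propagates over $S$.

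\begin{definition}\label{def:peaks}
\emph{Peaks} are the functions generated by the following rules.
\begin{enumerate}
\item For a source $p$, the \emph{baseline peak} at $p$ is $B_p$. It uses $p$.
\item For distinct sources $p,q$ with $q$ on a minimum cycle of $p$, the sum $B_p+B_q$ is a \emph{combined peak} at $p$. It uses $p$ and $q$.
\item For a peak $P$ and a source $i$ not used by $P$, the function
\[
\Delta_{i,P}(s)=\gamma^{\delta(s,i)}\bigl(r(i)+P(i)\bigr)
\]
is a \emph{delta peak} at $i$. It uses $i$ and the sources used by $P$.
\end{enumerate}
The \emph{height} of a peak at $p$ is its value at $p$.
\end{definition}

These are the peaks of \cite{byw}. The condition on $i$ makes explicit their requirement that a delta reward be collected only once, and it implies that there are finitely many peaks. For a set $M$ of peaks, let $V^M(s)=\max_{P\in M}P(s)$. An empty maximum is always taken to be $0$.

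\begin{theorem}[The peak formula; \cite{byw}, Theorem 12]\label{thm:main}
In a grid-like MDP, every peak $P$ satisfies $P\le V$, and $V=V^M$ for some set $M$ of at most $|R|$ peaks. In particular,
\[
V(s)=\max_M V^M(s)\qquad\text{for all } s\in S.
\]
\end{theorem}

On other graphs the combined peaks must be changed. For a simple cycle $p=x_0\to\cdots\to x_\ell=p$ of length $\ell\ge1$ through a source $p$, define the \emph{cycle peak}
\[
s\longmapsto\gamma^{\delta(s,p)}\,\frac{\sum_{k<\ell}\gamma^k r(x_k)}{1-\gamma^\ell}.
\]
It uses the sources on the cycle.

\begin{theorem}\label{thm:general}
If cycle peaks replace combined peaks in Definition~\ref{def:peaks}, the conclusion of Theorem~\ref{thm:main} holds in every fully connected deterministic MDP. In a reversible MDP, cycles of length at most two suffice.
\end{theorem}

Appendix 2 proves both theorems.

\subsubsection{Algorithm}

The algorithm keeps a table $F$, a set $U$ of unprocessed sources, and a list $L$ of baseline and combined peaks. Let $m(p)$ be a successor of $p$ with the largest reward, and put $F^+(p)=\max_{p\to t}F(t)$. The \emph{key} of a candidate peak at $p$ is the larger of its height and $F^+(p)$. Ties may be broken arbitrarily.

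\begin{algorithm}[H]
\caption{\algo{} \cite{byw}, with the stopping test corrected}\label{alg}
\begin{algorithmic}[1]
\State $F\gets0$; $U\gets R$
\State $L\gets$ the peaks $B_p$ and, if $m(p)\in R$, $B_p+B_{m(p)}$, at each $p\in R$
\While{$U\ne\emptyset$}
  \State form the delta candidate $\gamma^{\delta(\cdot,i)}(r(i)+F(i))$ at each $i\in U$
  \State delete from $L$ each peak whose height is less than $F^+$ at its state
  \State $P\gets$ a candidate of largest key among $L$ and the delta candidates
  \State remove from $U$ the state of $P$, or both of its sources if $P$ is combined
  \State delete from $L$ each peak that uses a source just removed
  \State $F\gets\max(F,P)$
\EndWhile
\State \Return $F$
\end{algorithmic}
\end{algorithm}

After line 5, the key of each member of $L$ is just its height. For delta candidates the key is the sorting rule of the procedure \textsc{ComputeDeltas} in \cite{byw}. Line 3 departs from the printed version, which stops when $L$ is empty. That can be too early. On a row of five cells with rewards $\varepsilon,0,1,0,\varepsilon$, where $0<\varepsilon<\gamma$, the first pass processes the middle cell, and the second empties $L$ but processes only one end.

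\begin{theorem}\label{thm:alg}
In a grid-like MDP, Algorithm~\ref{alg} returns $V$. If arithmetic operations and distance queries cost $O(1)$, it takes time $O(|R|^2|A|+|R||S|)$ and memory $O(|S|)$.
\end{theorem}

These bounds imply the time $O(|R|^2|A|^2|S|)$ and memory $O(|S|+|R||A|)$ stated in \cite{byw}. See Appendix 3 for the proof.

\section{Examples}\label{sec:examples}

Neither half of the grid-like hypothesis can be dropped from Theorem~\ref{thm:main}.

\paragraph{Reversible but not bipartite.}
Take an undirected triangle $p,q,z$ with $r(p)=r(q)=1$ and $r(z)=0$. Then
\[
V(z)=\frac{\gamma}{1-\gamma}<\frac{2\gamma}{1-\gamma^2}=B_p(z)+B_q(z),
\]
so the combined peak exceeds the optimal value. \algo{} selects this peak and returns a wrong answer.

\paragraph{Bipartite but not reversible.}
Take a directed cycle on $x_0,x_1,x_2,x_3$, each with reward $1$. Join each $x_j$ in both directions to a new state $y_j$ with reward $0$. Then $V(x_j)=H:=1/(1-\gamma)$. The only minimum cycle of $x_j$ passes through $y_j$, so there are no combined peaks. Baseline peaks have height $1/(1-\gamma^2)<H$. A delta peak built on a peak of height $h<H$ has height at most $1+\gamma h<H$. Hence no peak attains $V(x_j)$.

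\section{Conclusion}

The peak formula follows by reading an optimal walk backwards from its final cycle. Reversibility limits that cycle to two states, and bipartiteness makes the sum of their baselines achievable from every starting state. With both properties, the original formula and the greedy algorithm are exact. Without them, the same argument gives the formula with cycle peaks.

\begin{thebibliography}{99}
\bibitem{byw} J. R. Bertram, X. Yang and P. Wei. Fast online exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.02785, 2018.
\bibitem{bellman} R. Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.
\bibitem{memoryless} J. R. Bertram and P. Wei. Memoryless exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.07220, 2018.
\bibitem{explainable} J. R. Bertram and P. Wei. Explainable deterministic MDPs. arXiv:1806.03492, 2018.
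\bibitem{shostak} R. Shostak. Deciding linear inequalities by computing loop residues. \emph{Journal of the ACM}, 28(4):769--779, 1981.
\bibitem{karczmarz} A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. arXiv:2110.15070, 2021.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research}, 12(3):441--450, 1987.
\bibitem{mtz} O. Madani, M. Thorup and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. \emph{ACM Transactions on Algorithms}, 6(2), 2010.
\bibitem{epy} D. Eppstein, M. S. Paterson and F. F. Yao. On nearest-neighbor graphs. \emph{Discrete \& Computational Geometry}, 17:263--282, 1997.
\bibitem{bs} D. Berwanger and O. Serre. Parity games on undirected graphs. \emph{Information Processing Letters}, 112(23):928--932, 2012.
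\bibitem{dijkstra} E. W. Dijkstra. A note on two problems in connexion with graphs. \emph{Numerische Mathematik}, 1:269--271, 1959.
\end{thebibliography}

\section*{Appendix 1: Single Source Proof}

Rank the states by value, breaking ties once and for all. This gives a total order $\preceq$ in which $s\preceq t$ implies $V(s)\le V(t)$. Let $\pi s$ be the highest-ranked successor of $s$. By \eqref{eq:bellman}, $V(s)=r(s)+\gamma V(\pi s)$, so the \emph{orbit} $s,\pi s,\pi^2s,\dots$ has return $V(s)$. Since $V(\pi s)>0$, some $\pi^ks$ with $k\ge1$ is a source. Call the first one $n(s)$.

Let $\delta^+(s,p)$ be the least positive length of a walk from $s$ to $p$. It equals $\delta(s,p)$ if $s\ne p$, and $\phi(p)$ if $s=p$.

\begin{lemma}\label{lem:next}
For all states $s,p$, we have $V(s)\ge r(s)+\gamma^{\delta^+(s,p)}V(p)$, with equality for $p=n(s)$. Consequently,
\begin{equation}\label{eq:envelope}
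V(s)=\max_{p\in R}\gamma^{\delta(s,p)}V(p).
\end{equation}
\end{lemma}

\begin{proof}
Walk from $s$ to $p$ in $\delta^+(s,p)$ steps and then follow the orbit of $p$. Rewards are non-negative, so this gives the inequality. If the orbit of $s$ first meets a source at step $k\ge1$, not counting step $0$, then $V(s)=r(s)+\gamma^kV(n(s))$ and $k\ge\delta^+(s,n(s))$. This gives equality for $p=n(s)$. Thus no term in \eqref{eq:envelope} exceeds $V(s)$, and $V(s)$ is attained by $p=s$ if $s\in R$ and by $p=n(s)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Here $n(g)=g$, so $V(g)=r(g)+\gamma^{\phi(g)}V(g)$. Solve for $V(g)$ and apply \eqref{eq:envelope}.
\end{proof}

\section*{Appendix 2: Multiple Source Proof}

\begin{lemma}\label{lem:two}
In a reversible MDP, $s\preceq\pi^2s$ for every $s$, and every cycle of $\pi$ has length at most two.
\end{lemma}

\begin{proof}
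The state $s$ is a successor of $\pi s$, and $\pi^2s$ is the highest-ranked such successor. If $\pi^\ell s=s$ with $\ell\ge1$, then $s\preceq\pi^2s\preceq\cdots\preceq\pi^{2\ell}s=s$, so $\pi^2s=s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For adjacent states $p,q$, the walk $p,q,p,q,\dots$ has return
\[
c(p,q)=\frac{r(p)+\gamma r(q)}{1-\gamma^2}\le V(p).
\]
Since $\delta(s,q)=\delta(s,p)\pm1$,
\begin{equation}\label{eq:pair}
B_p(s)+B_q(s)\ge\gamma^{\delta(s,p)}c(p,q),\quad\text{with equality if $p$ is the nearer to $s$.}
\end{equation}

\emph{Part 1: No peak exceeds $V$.}
By \eqref{eq:envelope}, it suffices to find, for each peak $P$ and state $s$, a source $p$ used by $P$ with
\[
P(s)\le\gamma^{\delta(s,p)}V(p).
\]
For $B_p$ this holds because repeating a minimum cycle of $p$ earns at least $B_p(p)$. For a combined peak, take the nearer of its two sources in \eqref{eq:pair}. For $\Delta_{i,P}$ the source $i$ works. Indeed, induction on the construction gives a source $p$ used by $P$, hence different from $i$, with
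\[
r(i)+P(i)\le r(i)+\gamma^{\delta(i,p)}V(p)\le V(i),
\]
where the last step is Lemma~\ref{lem:next}.

\emph{Part 2: The peaks attain $V$.}
By \eqref{eq:envelope} and Part 1, it suffices to find, for each source $p$, a peak $P_p$ that uses only sources in the orbit of $p$ and satisfies
\[
P_p(s)\ge\gamma^{\delta(s,p)}V(p)\quad\text{for all }s.
\]
We use induction on the number of distinct states in that orbit.

If $p$ lies on a cycle of $\pi$, put $q=\pi p$. Lemma~\ref{lem:two} gives $V(p)=c(p,q)$, so by \eqref{eq:pair} we may take $P_p=B_p+B_q$. This is a combined peak if $q$ is a source and a baseline peak otherwise.

If $p$ lies on no cycle of $\pi$, put $q=n(p)$. The orbit of $q$ is contained in that of $p$ and omits $p$. So $P_q$ exists and does not use $p$, and we take $P_p=\Delta_{p,P_q}$. By Lemma~\ref{lem:next}, its height is
\[
r(p)+P_q(p)\ge r(p)+\gamma^{\delta(p,q)}V(q)=V(p).\qedhere
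\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The grid-like hypothesis was used above only for the sums $B_p+B_q$. In Part 1, the height of a cycle peak at $p$ is the return of a walk from $p$, so it is at most $V(p)$. In Part 2, if $p$ lies on a cycle of $\pi$, let $P_p$ be the corresponding cycle peak, whose height is $V(p)$. The other steps are unchanged. In the reversible case, Lemma~\ref{lem:two} bounds the length of these cycles by two.
\end{proof}

\section*{Appendix 3: Proof of Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We show that each pass preserves the identity
\begin{equation}\label{eq:inv}
F(s)=\max_{p\in R\setminus U}\gamma^{\delta(s,p)}V(p).
\end{equation}
It holds initially, and by \eqref{eq:envelope} it gives $F=V$ once $U$ is empty.

Assume \eqref{eq:inv} at the start of a pass. Then $F\le V$. For $i\in U$ we have $F(i)=\gamma F^+(i)$, because $\delta(i,p)=1+\min_{i\to t}\delta(t,p)$ whenever $p\ne i$. So the delta candidate at $i$ has height
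\begin{equation}\label{eq:delta}
r(i)+\gamma F^+(i)\le r(i)+\gamma V(\pi i)=V(i),
\end{equation}
with equality exactly when $F^+(i)=V(\pi i)$. The members of $L$ are at most $V$ by Theorem~\ref{thm:main}. Put
\[
K(s)=\max\{V(s),V(\pi s)\}.
\]
By Lemma~\ref{lem:two}, $K$ never decreases along an orbit.

\emph{Part 1: For each $p\in U$, some candidate in line 6 has key at least $K(p)$.}
Suppose first that the orbit of $p$ contains a source outside $U$. Then it contains some $i\in U$ with $n(i)\notin U$. Lemma~\ref{lem:next} and \eqref{eq:inv} give $r(i)+F(i)\ge V(i)$, so equality holds in \eqref{eq:delta}. The delta candidate at $i$ therefore has key $K(i)\ge K(p)$.

Otherwise, let $\{i,j\}$ be the final cycle of the orbit, labeled so that $r(i)\ge r(j)$. Then $V(i)=c(i,j)\ge c(j,i)=V(j)>0$. Hence $i$ is a source, $i\in U$, and $V(i)=K(i)\ge K(p)$. It remains to find a candidate of height $V(i)$. With $q=m(i)$, we have $V(i)=c(i,j)\le c(i,q)\le V(i)$, so $c(i,q)=V(i)$. If $q\in R\setminus U$, the delta candidate at $i$ has height at least
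\[
r(i)+\gamma V(q)\ge r(i)+\gamma c(q,i)=c(i,q).
\]
If not, the peak $B_i+B_q$ at $i$, of height $c(i,q)$, is still in $L$. Line 8 has not deleted it, since its sources are in $U$. Nor has line 5, since $F$ only increases and $F^+(i)\le V(j)\le V(i)$.

\emph{Part 2: The update preserves \eqref{eq:inv}.}
The selected candidate $P$ is at some $p\in U$, and its key is at least $K(p)$ by Part 1. Either its height is at least $K(p)\ge V(p)$, or it is a delta candidate with $F^+(p)\ge K(p)\ge V(\pi p)$, which forces equality in \eqref{eq:delta}. In both cases its height is exactly $V(p)$. If $P$ is a baseline peak or a delta candidate, then $P=\gamma^{\delta(\cdot,p)}V(p)$, as required.

If $P=B_p+B_q$ is combined, then
\[
V(p)=c(p,q)=r(p)+\gamma c(q,p)\le r(p)+\gamma V(q)\le V(p),
\]
so $c(q,p)=V(q)$ as well. Applying \eqref{eq:pair} in both orders gives
\[
P(s)=\max\bigl\{\gamma^{\delta(s,p)}V(p),\ \gamma^{\delta(s,q)}V(q)\bigr\},
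\]
which again preserves \eqref{eq:inv}.

\emph{Time and memory.}
All distances are less than $|S|$, so the required powers of $\gamma$ can be tabulated in time and memory $O(|S|)$. The list $L$ has at most $2|R|$ entries and takes time $O(|R||A|)$ to build. Each candidate is stored in constant space, and only the selected one is evaluated on all of $S$. A pass thus costs $O(|R||A|+|S|)$. Each pass shrinks $U$, so there are at most $|R|$ passes. The memory used is $O(|S|+|R|)=O(|S|)$.
\end{proof}

\end{document}
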